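# Characterizing Equivalence Classes of Causal Graphs with Feedback under Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Katcoff and Uhler (2018) determined when two causal DAGs generate the same observational and interventional densities. We remove the assumption of acyclicity. For arbitrary directed graphs, we describe exactly which families of positive densities arise from nonparametric structural causal models, and we give a polynomial-time graphical criterion for equivalence. The criterion covers soft, perfect and parent-changing interventions, known or unknown targets, and designs without observational data. Earlier nonparametric criteria for cyclic graphs compare separation statements, which leaves open whether other features of the data can identify more. We settle this question by showing that arbitrary conditional densities, one for each feedback loop, are simultaneously the equilibria of a single model.

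## 1 Introduction

Experiments on gene regulatory networks, signaling pathways and markets are often analyzed with causal graphs. Before estimating such a graph, one needs to know which graphs the experiments can tell apart. For directed acyclic graphs (DAGs), this was answered by Verma and Pearl (1990) for observational data, by Hauser and Bühlmann (2012) for perfect interventions, and by Yang et al. (2018) for general interventions. The last result adds a vertex to the DAG for each intervention. Two DAGs then generate the same families of densities exactly when the augmented graphs share their skeleton and v-structures.

Many of these systems contain feedback, and the acyclic argument does not carry over. In a DAG, any conditional density can be installed as the mechanism of a vertex. In a feedback loop, the data are the solution of simultaneous equations, each of which involves only a few variables. The conditional independence (CI) relations of this solution are well understood (Spirtes, 1995; Forré and Mooij, 2017). They give a necessary condition for equivalence, but a sparse loop might impose further equalities or inequalities that a dense loop does not.

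In this paper, we prove that it imposes none (Section 4). This yields the theorem of Yang et al. for all directed graphs, and an extension to arbitrary finite collections of experiments (Section 3). As in the standard theory of cyclic models (Bongers et al., 2021), mechanisms are arbitrary measurable functions. The mechanisms we construct are highly discontinuous, and we make no claim about smooth or parametric subclasses.

## 2 Related Work

### 2.1 Identifiability of causal graphs

The theorem of Yang et al. has been extended to unknown targets (Squires et al., 2020) and to interventions that change parent sets (Mascaro and Castelletti, 2023). Versions based on CI and invariance relations allow latent confounders (Kocaoglu et al., 2019; Solus, 2019; Zhou et al., 2025).

For nonlinear models with feedback, Spirtes (1995) introduced the collapsed graph, and Forré and Mooij (2017) developed the corresponding notion of σ-separation. The work closest to ours characterizes equivalence with respect to σ-separation (Mooij and Claassen, 2020; Yao and Mooij, 2025), including under soft interventions with unknown targets (Turkoglu et al., 2026). Mokhtarian et al. (2023) design perfect interventions for learning cyclic graphs by CI tests. Equality of the sets of distributions has been studied for *linear* cyclic models (Ghassami et al., 2020; Dai et al., 2026).

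To our knowledge, equality of nonparametric cyclic models has not been characterized, even for observational data. For soft interventions, our graphical condition is the one suggested by σ-separation, and the new content is that it suffices for equality of the models.

### 2.2 Techniques

Our construction uses the one-time pad (Shannon, 1949) and the classical fact that two laws agreeing on the tail σ-field can be coupled to coincide eventually (Goldstein, 1979). Gunsilius (2021) showed, for instrumental variables, that a continuous variable can carry enough hidden information to remove testable constraints. A latent confounder supplies shared randomness in that setting. Here the noises are independent, and feedback itself provides the hidden channel.

## 3 Identifiability under general interventions

### 3.1 Preliminaries

The variables $X_1,\dots,X_p$ are real. Densities are taken with respect to Lebesgue measure, and equalities between them hold almost everywhere.

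A *system* $\mathcal S$ consists of finitely many *labels* and *experiments*. A label $m$ names a mechanism. It has a vertex $v(m)\in[p]$ and a parent set $\mathrm{pa}(m)\subseteq[p]\setminus\{v(m)\}$. An experiment $e$ selects one label for each vertex, and the selected parent sets define a directed graph $G_e$.

A *loop* is a nonempty set $L$ of labels with distinct vertices that is strongly connected under the relation $v(m)\in\mathrm{pa}(m')$. Single labels count as loops. We write $V(L)$ for the vertices of $L$, and $\mathrm{pa}(L)$ for the parents of its labels outside $V(L)$. The *components* of $e$ are the maximal loops among its labels. They correspond to the strongly connected components of $G_e$.

A *structural causal model* (SCM) for $\mathcal S$ assigns to the labels independent noises $\varepsilon_m$ and measurable equations
$$X_{v(m)}=F_m(X_{\mathrm{pa}(m)},\varepsilon_m).$$
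We call it *simple* if the following holds for every loop $L$: for almost every $\varepsilon$ and all $x\in\mathbb R^{\mathrm{pa}(L)}$, the equations of $L$ have exactly one solution $g_L(x,\varepsilon)$, and $g_L$ is measurable. Each experiment is then a simple SCM in the sense of Bongers et al. (2021). Its distribution is obtained by solving its components in topological order.

**Definition 3.1.** $\mathcal M(\mathcal S)$ is the set of families $(f^{(e)})_e$ of strictly positive densities generated by simple SCMs for $\mathcal S$.

A directed graph $G$ and a multiset $\mathcal I$ of targets define a system as follows. Each vertex has a baseline label. Experiment $I\in\mathcal I$ uses a new label at each $i\in I$ and baseline labels elsewhere. All parent sets are those of $G$. We denote the model by $\mathcal M_{\mathcal I}(G)$, and call two graphs *$\mathcal I$-equivalent* if their models coincide. For DAGs these are the notions of Yang et al. Following them, $G^{\mathcal I}$ denotes $G$ with a new vertex $\zeta_I$ and edges $\zeta_I\to i$, $i\in I$, for each nonempty target $I$.

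The *collapse* $G^c$ of $G$ (Spirtes, 1995) is the DAG in which a vertex $i$ of a strongly connected component $S$ has as parents all $j\in S$ with $j<i$ and all parents of $S$ outside $S$. A DAG is its own collapse.

We write $D_1\sim D_2$ if two DAGs have the same skeleton and v-structures. This holds exactly when the same positive densities are Markov to both (Verma and Pearl, 1990).

### 3.2 Main Results

We first describe the model exactly.

**Proposition 3.2.** *A family $(f^{(e)})_e$ of strictly positive densities belongs to $\mathcal M(\mathcal S)$ if and only if*

1. *$f^{(e)}(x)=\prod_L f^{(e)}(x_{V(L)}\mid x_{\mathrm{pa}(L)})$ for every $e$, where $L$ ranges over the components of $e$; and*
2. *$f^{(e)}(x_{V(L)}\mid x_{\mathrm{pa}(L)})=f^{(e')}(x_{V(L)}\mid x_{\mathrm{pa}(L)})$ whenever $L$ is a component of both $e$ and $e'$.*

Necessity is the usual argument for the σ-separation Markov property. Sufficiency is the main difficulty and rests on Section 4. It leads to our main theorem.

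**Theorem 3.3.** *Let $\emptyset\in\mathcal I$. Two directed graphs $G_1$ and $G_2$, with or without cycles, are $\mathcal I$-equivalent if and only if $(G_1^{\mathcal I})^c$ and $(G_2^{\mathcal I})^c$ have the same skeleton and v-structures.*

For DAGs, this is Theorem 3.9 of Yang et al.

The proof compares two experiments at a time. Let $D,D'$ be DAGs in which each vertex outside a set $T$ has the same parents. Let $\mathcal P(D,D',T)$ consist of the pairs $(f,f')$ of positive densities, Markov to $D$ and $D'$ respectively, such that
$$f(x_j\mid x_{\mathrm{pa}(j)})=f'(x_j\mid x_{\mathrm{pa}(j)})\quad\text{for all } j\notin T.$$
Let $D^T$ be $D$ with a new vertex $\zeta$ whose children are $T$. The next lemma is essentially the acyclic criterion of Mascaro and Castelletti (2023). Appendix A includes a proof.

**Lemma 3.4.** *$\mathcal P(D_1,D_1',T_1)=\mathcal P(D_2,D_2',T_2)$ if and only if $D_1^{T_1}\sim D_2^{T_2}$ and $(D_1')^{T_1}\sim(D_2')^{T_2}$.*

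*Proof of Theorem 3.3.* For a graph $G$, let $\bar I$ be the union of the strongly connected components that meet $I$. A component shared by two distinct experiments uses only baseline labels, so it is also a component of the observational experiment. By Proposition 3.2 and the chain rule, a family therefore lies in $\mathcal M_{\mathcal I}(G)$ exactly when
$$(f^{(\emptyset)},f^{(I)})\in\mathcal P(G^c,G^c,\bar I)\quad\text{for all } I\in\mathcal I.$$
Each such pair extends to a family, by using $f^{(\emptyset)}$ in the other experiments.

Hence two graphs are $\mathcal I$-equivalent exactly when these sets of pairs agree for every $I$. By Lemma 3.4, this means that their DAGs $(G^c)^{\bar I}$ have the same skeleton and v-structures for every $I$. These DAGs together make up $(G^{\mathcal I})^c$. Its only further v-structures have the form $\zeta_I\to i\leftarrow\zeta_J$, and they are determined by the skeleton. ∎

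**Example 3.5.** Let $G$ be the cycle $1\to2\to3\to4\to1$ and let $\mathcal I=\{\emptyset,\{1\}\}$. Then $\mathcal M_{\mathcal I}(G)$ contains every pair of positive densities. In particular, intervening on $X_1$ can change the law of $X_3$ while preserving the joint law of $(X_1,X_2,X_4)$.

**Corollary 3.6.** *Let $\emptyset\in\mathcal I$. A directed graph is $\mathcal I$-equivalent to a DAG if and only if each target is a union of its strongly connected components.*

*Proof.* In a DAG, the neighbors of $\zeta_I$ after collapsing are $I$, so $\bar I=I$ is necessary. If this holds for every target, then $G^c$ is an equivalent DAG. ∎

### 3.3 Extension to arbitrary experiments

We now compare any two systems whose experiments are indexed by the same set. They may use different labels, so targets need not be known. An experiment may delete or add edges and may reuse mechanisms from other experiments. No experiment has to be observational.

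Let $T_{ee'}$ be the set of vertices not covered by a component common to $e$ and $e'$, and put
$$D_{ee'}(\mathcal S)=(G_e^c)^{T_{ee'}}.$$

**Theorem 3.7.** *$\mathcal M(\mathcal S_1)=\mathcal M(\mathcal S_2)$ if and only if $D_{ee'}(\mathcal S_1)\sim D_{ee'}(\mathcal S_2)$ for all experiments $e,e'$, including $e=e'$. For $K$ experiments, this can be checked in time $O(K^2p^3)$.*

Perfect interventions are obtained by giving the new labels at the targets empty parent sets. For DAGs, Yang et al. showed that perfect and general interventions give the same classes. With feedback, only one implication survives.

**Corollary 3.8.** *Let $\emptyset\in\mathcal I$. Equivalence under perfect interventions on $\mathcal I$ implies $\mathcal I$-equivalence. The converse is false.*

**Example 3.9.** Hauser and Bühlmann's criterion compares the graphs $G_e$ one at a time. This does not suffice with feedback. Compare $1\rightleftarrows2$ with $1\to2$, under observation and a perfect intervention on $1$. The collapses agree in both experiments. However, $T_{ee'}$ is $\{1,2\}$ for the first graph and $\{1\}$ for the second, so the graphs are not equivalent.

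**Example 3.10.** Compare the complete directed graph with the graph obtained by deleting one edge. Take any perfect interventions that each leave at least three vertices untargeted. In both graphs, the untargeted vertices form one component whose parents are all the targets. By Theorem 3.7, no feature of the resulting densities distinguishes the graphs.

## 4 Constructing mechanisms with prescribed equilibria

We let the members of a loop exchange all their information without leaving a trace in the distribution of their outputs. They can then act as a single vertex. The proofs for this section are in Appendix B.

### 4.1 Preliminaries

Represent the circle $\mathbb T=\mathbb R/\mathbb Z$ by $(-\frac12,\frac12]$. A *ring* is a system of equations in $z_1,\dots,z_\ell\in\mathbb T$, with $\ell\ge2$ and a marked position $t^*\ge2$:
$$
z_1=\delta|z_\ell|+\eta_1,\qquad z_{t^*}=b\,z_{t^*-1}+\eta_{t^*},\qquad z_t=z_{t-1}+\eta_t\quad(t\ne1,t^*).\tag{1}
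$$
Here $b\in\{\pm1\}$ is a message held at position $t^*$, and $\delta\in\{\pm1\}$ is a key held at position $1$.

The *reading* of the ring is $-\delta\,\mathrm{sgn}(z_\ell)$, with $\mathrm{sgn}(0)=1$. It can be computed at position $1$. We call $\eta\in\mathbb T^\ell$ *generic* if
$$c_b:=b(\eta_1+\dots+\eta_{t^*-1})+\eta_{t^*}+\dots+\eta_\ell\ne0\quad\text{for both values of } b.$$
To *cut* position $t$ is to replace its equation by $z_t=\text{constant}$.

**Lemma 4.1.** *Fix $b$. In the statements about distributions, let $\eta$ and $\delta$ be independent and uniform.*

*(a) For generic $\eta$, an uncut ring has exactly one solution, and its reading is $b$. The solution is uniform on $\mathbb T^\ell$.*

*(b) A ring with at least one cut has exactly one solution, and its uncut coordinates are independent and uniform. If some position $t\ge2$ is cut, the reading is a fair sign.*

An uncut ring thus delivers $b$, although the law of its coordinates does not depend on $b$. The next lemma turns uniform coordinates into a sample from any density by changing only finitely many of them.

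**Lemma 4.2.** *Let $\mu=\bigotimes_{n\ge0}\mu_n$ be a product of probability measures on standard Borel spaces. Let $h(x,u)$ be Borel, with $h(x,\cdot)$ a probability density with respect to $\mu$ for every $x$. There are Borel maps $N(x,u,\xi)\in\{0,1,\dots\}$ and $Y(x,u,\xi)$ such that:*

*(a) $Y_n=u_n$ for all $n\ge N$;*

*(b) for every $x$, if $U\sim\mu$ and $\xi$ is an independent uniform variable, then $Y(x,U,\xi)$ has density $h(x,\cdot)$.*

### 4.2 Main Results

**Theorem 4.3.** *For every loop $L$ of a system, let $k_L(y\mid x)$ be a Borel function that is a probability density in $y\in\mathbb R^{V(L)}$ for each $x\in\mathbb R^{\mathrm{pa}(L)}$. There is a simple SCM in which $g_L(x,\varepsilon)$ has density $k_L(\cdot\mid x)$, for every $L$ and every $x$.*

No compatibility is required between the densities of overlapping or nested loops. We now construct the SCM.

**Noises and channels.** The noise of label $m$ is a sequence $\varepsilon_{m,0},\varepsilon_{m,1},\dots$ of independent uniform variables. Each term is split into finitely many independent uniform variables as needed. Each label will also prepare a *report* $\rho_m\in\mathbb R^{\mathrm{pa}(m)}$. Fix a Borel injection $\mathbb R\to\{\pm1\}^{\mathbb N}$, and call the terms of the image of a number its *digits*.

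A *channel* consists of a loop $L$, a sender $s\in L$, a receiver $r\in L\setminus\{s\}$, and the name of one digit. In a *noise channel*, this is a digit of some $\varepsilon_{s,k}$. In a *report channel*, it is a digit of an entry of $\rho_s$.

There are countably many channels. Assign one to each $n\ge1$ so that every channel occurs infinitely often, and digits of $\varepsilon_{s,k}$ occur only at indices $n>k$. If there are no channels, the blocks $n\ge1$ below are empty.

**Coordinates.** For the channel assigned to $n$, choose a closed directed walk $m_1,\dots,m_\ell$ in $L$ that visits every member of $L$, with $m_1=r$ and $m_{t^*}=s$. *Block $n$* consists of the coordinates $z_1,\dots,z_\ell$ of a ring, where $z_t$ belongs to vertex $v(m_t)$. We call it a noise ring or a report ring according to its channel. Block $0$ consists of one extra coordinate in $\mathbb T$ for each vertex.

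Any two atomless standard Borel probability spaces are Borel isomorphic (Kechris, 1995, Theorem 17.41). We may therefore identify the value of each vertex with the list of its coordinates, so that the standard normal law becomes the uniform product law.

**Mechanisms.** Given its noise and the values of its parents, label $m$ takes four steps.

1. *Listen.* Compute the readings of all rings with receiver $m$. A channel *settles* if its readings are eventually constant. *Accept* a loop containing $m$ if all its noise channels with receiver $m$ settle. The loop $\{m\}$ is always accepted.
2. *Report.* Let $\rho_m$ be the vector of parent values, with the entries at vertices of accepted loops replaced by $0$.
3. *Draft.* At each position $t$ of ring $n$ with $m_t=m$, evaluate the right side of (1). The variable $\eta_t$, and $\delta$ if $t=1$, come from $\varepsilon_{m,n}$. If $t=t^*$, the message $b$ is the digit named by the channel. Fill every other coordinate of $v(m)$ in a block $n\ge0$ with a fresh uniform value from $\varepsilon_{m,n}$.
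4. *Correct.* Overwrite finitely many coordinates of the draft as specified below, and output the result.

For a loop $L$, parent values $x$ and fixed reports, the draft equations of the members of $L$ split into one system per block. The rings of a loop $L'\subseteq L$ are uncut. The rings of any other loop are cut at the positions with $m_t\notin L$: such a coordinate is given by $x$, is filled with fresh noise, or is not used at all. Call the noise of $L$ *generic* if it is generic for all the uncut rings. This holds almost surely.

The *true reports* for $L$ are those in which exactly the entries in $V(L)$ are replaced by $0$. For generic $\varepsilon$, let $U_L(x,\varepsilon)$ be the unique solution of the draft equations with the true reports.

Apply Lemma 4.2 to the blocks of coordinates of $V(L)$, taking $h$ to be the density of $k_L$ relative to the standard normal law. Evaluating its maps at $(x,U_L(x,\varepsilon),\xi)$ gives functions $N_L(x,\varepsilon)$ and $Y_L(x,\varepsilon)$. Here $\xi$ is an otherwise unused part of $\varepsilon_{m_0,0}$, for a fixed member $m_0$ of $L$.

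Step 4 is now as follows. Suppose that one loop $L$ accepted by $m$ contains all the others, and that all channels of $L$ with receiver $m$ settle. From their limits, and from its own noise and report, $m$ decodes values for the noises $\varepsilon$ of $L$ and for $x\in\mathbb R^{\mathrm{pa}(L)}$. It overwrites its coordinates in the blocks $n<N_L(x,\varepsilon)$ with those of $Y_L(x,\varepsilon)$. If any part of this is undefined or inconsistent, it overwrites nothing.

All four steps are Borel, and they use only $\varepsilon_m$ and the values at $\mathrm{pa}(m)$.

## 5 Discussion

We have characterized interventional equivalence for all directed graphs in the sense used by Yang et al., namely equality of the generated families of densities. Every family generated by one member of a class is generated by all the others. No method can therefore refine the classes without further assumptions. Under soft interventions, a model with feedback is exactly a DAG model in which each intervention also acts on the rest of the components it touches.

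Restrictions on the mechanisms change the answer. In discrete simple SCMs, for instance, the cycle of Example 3.5 forces $X_1$ and $X_3$ to be independent given $X_2$ and $X_4$ (Forré and Mooij, 2017). We leave the exact classes for discrete variables and for smooth mechanisms open.

## References

- Bongers, S., Forré, P., Peters, J. and Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Dai, H., Albrecht, I., Spirtes, P. and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
- Forré, P. and Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.
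- Ghassami, A., Yang, A., Kiyavash, N. and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*.
- Goldstein, S. (1979). Maximal coupling. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 46.
- Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika* 108.
- Hauser, A. and Bühlmann, P. (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13.
- Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
- Kocaoglu, M., Jaber, A., Shanmugam, K. and Bareinboim, E. (2019). Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*.
- Mascaro, A. and Castelletti, F. (2023). Bayesian causal discovery from unknown general interventions. arXiv:2312.00509.
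- Mokhtarian, E., Salehkaleybar, S., Ghassami, A. and Kiyavash, N. (2023). A unified experiment design approach for cyclic and acyclic causal models. *JMLR* 24.
- Mooij, J. M. and Claassen, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*.
- Shannon, C. E. (1949). Communication theory of secrecy systems. *Bell System Technical Journal* 28.
- Solus, L. (2019). Distributional invariances and interventional Markov equivalence for mixed graph models. arXiv:1911.10114.
- Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.
- Squires, C., Wang, Y. and Uhler, C. (2020). Permutation-based causal structure learning with unknown intervention targets. *UAI*.
- Turkoglu, A., Sethuraman, M. G. and Fekri, F. (2026). SCOUT: cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620.
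- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Yang, K. D., Katcoff, A. and Uhler, C. (2018). Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*.
- Yao, B. and Mooij, J. M. (2025). σ-maximal ancestral graphs. *UAI*.
- Zhou, Z., Elahi, M. Q. and Kocaoglu, M. (2025). Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037.

## A Proofs from Section 3

*Proof of Proposition 3.2.* Let $L$ be a component of $e$ in a simple SCM. Its noises are independent of the variables in earlier components. The conditional law of $X_{V(L)}$ given those variables is therefore the law of $g_L(x_{\mathrm{pa}(L)},\varepsilon)$. This gives condition 1. The same kernel appears in every experiment that has $L$ as a component. Since the densities are positive, condition 2 follows.

Conversely, suppose both conditions hold. If $L$ is a component of some experiment $e$, let $k_L$ be a Borel version of $f^{(e)}(x_{V(L)}\mid x_{\mathrm{pa}(L)})$. By condition 2, the choice of $e$ matters only on a null set. Choose $k_L$ arbitrarily for the other loops. In the SCM of Theorem 4.3, experiment $e$ has density $\prod_Lk_L$, with the product taken over its components. This equals $f^{(e)}$ by condition 1. ∎

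*Proof of Lemma 3.4.* Suppose the two sets of pairs are equal. Every positive density Markov to $D$ is the first member of a pair in $\mathcal P(D,D',T)$: keep its conditionals outside $T$ and choose positive conditionals on $T$. Hence $D_1\sim D_2$.

Let $f$ be the standard normal density, and let $f'$ be obtained by shifting the mean of $X_i$. This pair lies in $\mathcal P(D,D',T)$ exactly when $i\in T$. Hence $T_1=T_2=:T$.

It remains to compare the v-structures $\zeta\to i\leftarrow j$, where $i\in T$ and $j\notin T$. Suppose that $j\to i$ in $D_1$ but $i\to j$ in $D_2$. Then $i\to j$ in $D_2'$ too. Let $X_j-X_i$ and the variables $X_k$, $k\ne j$, be independent standard normals under $f$. Obtain $f'$ by shifting the mean of $X_i$. This pair lies in $\mathcal P(D_2,D_2',T)$. In $D_1$, the variable $X_j$ is independent of its parents and its mean changes, so the pair is not in $\mathcal P(D_1,D_1',T)$. This contradiction and its mirror image give $D_1^T\sim D_2^T$. The argument for the primed graphs is the same.

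Conversely, suppose the graphical conditions hold. Then $T_1=T_2=:T$, and the Markov requirements on $f$ and $f'$ agree. By Chickering (1995), one can pass from $D_1^T$ to $D_2^T$ by reversing only the edges on which they differ, so that each edge $j\to k$ is *covered* when reversed, meaning $\mathrm{pa}(k)=\mathrm{pa}(j)\cup\{j\}$. No edge at $\zeta$ is reversed, and $j,k$ are either both in $T$ or both outside it.

A reversal inside $T$ changes no invariance requirement. For a reversal outside $T$, let $P$ be the parent set of $j$ before the reversal. Both before and after, the requirements at $j$ and $k$ together say that
$$f(x_j,x_k\mid x_P)=f'(x_j,x_k\mid x_P).$$
Thus the two sets of pairs coincide. ∎

*Proof of Theorem 3.7.* By Proposition 3.2 and the chain rule, a family belongs to $\mathcal M(\mathcal S)$ exactly when
$$(f^{(e)},f^{(e')})\in\mathcal P(G_e^c,G_{e'}^c,T_{ee'})\quad\text{for all } e,e'.$$
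Every such pair extends to a family. To see this, use its conditional densities for the components of $e$ and $e'$, choose positive conditional densities for all other loops, and take products.

Two models are therefore equal exactly when these sets of pairs are equal, and Lemma 3.4 applies. Each of the $K^2$ comparisons takes time $O(p^3)$. ∎

*Proof of Corollary 3.8.* A perfect intervention on $I$ preserves exactly those observational components that avoid $I$. Hence $D_{\emptyset I}=(G^c)^{\bar I}$, and these are the DAGs compared in the proof of Theorem 3.3. This gives the implication.

For the converse, take the two orientations of a directed 3-cycle, with $\mathcal I=\{\emptyset,\{1\}\}$. They are $\mathcal I$-equivalent by Theorem 3.3. The perfect intervention leaves the paths $1\to2\to3$ and $1\to3\to2$, whose skeletons differ. ∎

## B Proofs from Section 4

*Proof of Lemma 4.1.* (a) Substitution reduces (1) to
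$$z_\ell-b\delta|z_\ell|=c_b.$$
On the open half circle where $z_\ell$ has sign $-b\delta$, the left side equals $2z_\ell$. It maps that half circle bijectively onto $\mathbb T\setminus\{0\}$. On the rest of the circle, the left side is $0$ in $\mathbb T$. For $c_b\neq0$, there is therefore exactly one solution, and its reading is $b$.

Given $\delta$, the variables $\eta_1,\dots,\eta_{\ell-1},c_b$ are independent and uniform. Thus $z_\ell$ is uniform on its half circle. Given $\delta$ and $z_\ell$, the variables $z_1,\dots,z_{\ell-1}$ are independent and uniform, since each contains a new term $\eta_t$. Averaging over $\delta$ makes $z_\ell$ uniform on $\mathbb T$.

(b) Solve the equations in cyclic order, starting after a cut. Each uncut coordinate contains a new term $\eta_t$, which gives independence and uniformity. If a position $t\ge2$ is cut, then $z_\ell$ does not depend on $\delta$, so the reading is fair. ∎

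*Proof of Lemma 4.2.* We suppress $x$. Let $E_n$ denote integration over the blocks $0,\dots,n-1$. Start with $\alpha_0=1$ and $\beta_0=h$, and for $n\ge1$ put
$$A_n=E_n\alpha_{n-1},\qquad B_n=E_n\beta_{n-1},\qquad C_n=\min(A_n,B_n),$$
$$\alpha_n=\alpha_{n-1}(1-C_n/A_n),\qquad \beta_n=\beta_{n-1}(1-C_n/B_n).$$
We take $0/0=0$, and set $C_n=0$ on the null set where $B_n=\infty$.

By induction, $E_n(\alpha_n-\beta_n)=A_n-B_n=1-E_nh$ almost everywhere. Hence
$$E_n\alpha_n=(1-E_nh)^+,\qquad E_n\beta_n=(E_nh-1)^+.$$
Reverse martingale convergence and Kolmogorov's zero–one law give $E_nh\to1$ in $L^1$. So $\alpha_n$ and $\beta_n$ decrease to $0$ almost everywhere.

Given $u$, choose $N=n$ with probability $\alpha_{n-1}(u)-\alpha_n(u)$, and give any remaining probability to $N=0$. If $N=n\ge1$, redraw the first $n$ blocks from the conditional density $\beta_{n-1}/B_n$. Keep all other blocks, and call the result $Y$. For $U\sim\mu$, its density is
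$$\sum_{n\ge1}E_n(\alpha_{n-1}-\alpha_n)\frac{\beta_{n-1}}{B_n}=\sum_{n\ge1}\frac{C_n\beta_{n-1}}{B_n}=\sum_{n\ge1}(\beta_{n-1}-\beta_n)=h.$$
This procedure is a Borel kernel from $(x,u)$ to $(N,Y)$. Every such kernel is realized by a Borel function of $(x,u)$ and an independent uniform variable (Kallenberg, 2002, Lemma 3.22). ∎

*Proof of Theorem 4.3.* Fix a loop $L$.

**Step 1: the equations of $L$ have exactly one solution.** Fix a generic $\varepsilon$ and any $x\in\mathbb R^{\mathrm{pa}(L)}$. For a candidate $X\in\mathbb R^{V(L)}$, define its *state* to be the accepted loops, reports and corrections that the members of $L$ compute from $(X,x,\varepsilon)$.

We first solve the equations without corrections. Block $0$ and the noise rings do not involve reports, so Lemma 4.1 determines them uniquely. They determine the accepted loops. By Lemma 4.1(a), every member accepts $L$, so all report entries in $V(L)$ are $0$. The reports are therefore determined by $x$ and the accepted loops. Solving the report rings now gives a point $X^\circ$.

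Any $X$ that differs from $X^\circ$ in finitely many blocks has the same state as $X^\circ$. Indeed, the same channels settle, with the same limits. The accepted loops therefore agree, then so do the reports, and then so do the corrections.

Let $X^*$ be obtained by solving each block with the reports of $X^\circ$, after fixing every coordinate that this state corrects at its prescribed value. Lemma 4.1 gives exactly one such point. It differs from $X^\circ$ in finitely many blocks, so it has the same state. Hence it solves the structural equations.

Conversely, let $X$ solve the structural equations. It satisfies the draft equations in all but finitely many blocks. It therefore agrees with $X^\circ$ on all but finitely many noise rings, and has the same accepted loops and reports. It then agrees with $X^\circ$ on all but finitely many report rings as well. So $X$ has the state of $X^\circ$, which forces $X=X^*$.

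The map $g_L(x,\varepsilon)=X^*$ is Borel by construction, and genericity does not depend on $x$. Since $L$ was arbitrary, the SCM is simple.

**Step 2: almost surely, the solution is $Y_L$.** Fix $x$ and let $\varepsilon$ be random. Let $\mathcal F_n$ be generated by the $\varepsilon_{m,k}$ with $m\in L$ and $k\le n$.

Let $r\in L$, and let $L'\not\subseteq L$ be a loop containing $r$. Take a noise channel of $L'$ with receiver $r$. Each of its rings is cut at some position $t\ge2$. If ring $n$ belongs to this channel and its sender is in $L$, the message is $\mathcal F_{n-1}$-measurable. If the sender is not in $L$, the message is not used.

Condition on $\mathcal F_{n-1}$ and on the fresh values at cut positions. By Lemma 4.1(b), the reading of ring $n$ at $X^\circ$ is a fair sign. This reading is also $\mathcal F_n$-measurable. The readings of the channel are therefore independent fair signs, and almost surely the channel does not settle.

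It follows that, almost surely, each member accepts $L$ and accepts only loops contained in $L$. The reports are then the true reports, and $X^\circ=U_L(x,\varepsilon)$. By Lemma 4.1(a), every channel of $L$ settles on the correct digit. Each vertex of $\mathrm{pa}(L)$ appears in some report, so every member decodes $x$ and $\varepsilon$ correctly.

Thus all members overwrite the blocks $n<N_L$ with $Y_L$. The remaining blocks keep their values from $U_L$, which agree with $Y_L$. Hence $g_L(x,\varepsilon)=Y_L(x,\varepsilon)$ almost surely.

**Step 3: $Y_L$ has the required density.** Let $n\ge1$. With the true reports, any message used in block $n$ is $\mathcal F_{n-1}$-measurable. By Lemma 4.1, the coordinates of $U_L$ in this block, including those filled with fresh noise, are independent and uniform given $\mathcal F_{n-1}$. They are also $\mathcal F_n$-measurable. Block $0$ and $\xi$ are independent, uniform and $\mathcal F_0$-measurable.

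Hence $U_L$ has the uniform product law and is independent of $\xi$. By Lemma 4.2, $Y_L(x,\varepsilon)$ has density $k_L(\cdot\mid x)$. ∎
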